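\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{rem}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\DeclareMathOperator{\tr}{tr}

\title[Restricted invertibility beyond the edge]{Restricted invertibility near the worst hyperplane, beyond the Marchenko--Pastur edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $X$ be an $n\times p$ matrix with independent, uniformly distributed unit columns. Chr\'etien's index measures how close to the worst hyperplane one can find $s$ columns of $X$ whose smallest singular value is at least $\rho$. We find its asymptotic value when $s/n\to\alpha>(1-\rho)^2$, a range in which neither a typical choice of columns nor the restricted invertibility theorem reaches $\rho$. For $s=n-1$ and $p$ large enough, the index is $(c(\rho)+o(1))\sqrt n\,(1-\rho^2)^{-n/2}/p$, with $c(\rho)$ explicit. The main step determines, up to a factor $1+o(1)$, how many random unit vectors are needed in order to contain $s$ well conditioned ones. For bases, this locates a phase transition discovered by Dong and Rudelson.
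\end{abstract}

\maketitle

\section{Introduction}

Let $X\in\R^{n\times p}$ have unit columns $X_1,\dots,X_p$, and let $\rho\in(0,1)$. Call a set $I$ of columns \emph{admissible} if $\smin(X_I)\ge\rho$, and let $\mathcal S_{s,\rho}(X)$ be the family of admissible sets of size $s$. This paper is about the index
\begin{equation}\label{gam}
\gamma_{s,\rho}(X)=\sup_{\|v\|_2=1}\gamma_{s,\rho}(X;v),\qquad
\gamma_{s,\rho}(X;v)=\min_{I\in\mathcal S_{s,\rho}(X)}\|X_I^tv\|_\infty ,
\end{equation}
introduced by Chr\'etien \cite{Ch}, with $\min\emptyset=+\infty$. Thus $\gamma_{s,\rho}(X)\le t$ means that every hyperplane has $s$ well conditioned columns within distance $t$.

One always has $\gamma_{n,\rho}(X)\ge\rho/\sqrt n$, so $s=n-1$ is the last case in which the index can be arbitrarily small. In that case we are asking for a whole basis of the hyperplane. \emph{How accurately can every hyperplane be spanned by a well conditioned family of columns of a random matrix?} We answer this question, and the same question for every proportion $s/n$ at which well conditioned families are rare.

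\subsection{Restricted invertibility and the spectral edge}

The restricted invertibility principle goes back to Bourgain and Tzafriri \cite{BT}. Spielman and Srivastava gave it the following form; see \cite{NY,MSS} for later refinements.

\begin{theo}[\cite{SS}]
A matrix $X$ with $p$ unit columns has an admissible set of size $\lfloor(1-\rho)^2p/\|X\|^2\rfloor$.
\end{theo}

Since $\|X\|^2\ge p/n$, this never yields more than $(1-\rho)^2n$ columns. Choosing at random meets the same barrier: the smallest singular value of $s\sim\alpha n$ random unit vectors tends to the Marchenko--Pastur edge $1-\sqrt\alpha$ \cite{BY}. The paper \cite{Ch} stays well below the barrier. It states the bound $80\log(p)/p$ for $s$ up to $n$ divided by logarithmic factors. (We do not use that bound. It needs a dimensional correction at the top of its range, since for fixed $v$ the $s$-th smallest of the $|\langle X_i,v\rangle|$ is already of order $s/(p\sqrt n)$.)

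Beyond the barrier, the closest work that we know is that of Dong and Rudelson \cite{DR}, which has no orthogonality constraint. For i.i.d.\ symmetric subgaussian entries, they show that $e^{Cn}$ columns contain a basis with bounded condition number. They also show that $e^{cn/t^4}$ columns contain none with condition number below a large $t$. Their constants do not match. Other extremal problems have been solved sharply, namely the \emph{worst} square submatrix \cite{Sh} and the extreme eigenvalues over principal minors of fixed or slowly growing size of a Wishart matrix \cite{CJL,DJPY}. Here we need the \emph{best} submatrix of proportional size, and we need it near all hyperplanes at once.

\subsection{Main results}

From now on the columns of $X$ are independent and uniform on the unit sphere of $\R^n$.

\begin{defi}
For $s\le d$, let $P(d,s,\rho)$ be the probability that $s$ independent uniform unit vectors of $\R^d$ are admissible, and put
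\[
N_*(d,s,\rho)=\big(s!/P(d,s,\rho)\big)^{1/s}.
\]
A sequence of triples $(d,s,\rho)$ is \emph{supercritical} if $d\to\infty$, $s\le d$, $s/d\to\alpha\in(0,1]$, $\rho\to\rho_0<1$, and one of the following holds:
\[
\text{(a)}\quad\rho_0>1-\sqrt\alpha;\qquad\qquad
\text{(b)}\quad s=d\ \text{ and }\ \rho^2\ge32\log(d)/d .
\]
\end{defi}

\begin{theo}\label{main}
Let $(n-1,s,\rho)$ be supercritical and $N_*=N_*(n-1,s,\rho)$. If $nN_*\le p\le e^{n^2}$, then
\[
\gamma_{s,\rho}(X)=(1+o(1))\sqrt{\frac{\pi}{2n}}\;\frac{N_*}{p}
\]
with probability tending to one. The same holds for $\gamma_{s,\rho}(X;v)$, for any fixed unit vector $v$.
\end{theo}

So in this range the worst hyperplane is asymptotically no worse than a typical one. The theorem rests on a sharp threshold for the unconstrained problem.

\begin{theo}\label{thr}
Let $(d,s,\rho)$ be supercritical, $N_*=N_*(d,s,\rho)$, and fix $\epsilon\in(0,1)$. The probability that $N$ independent uniform unit vectors of $\R^d$ contain $s$ admissible ones is at most $(1-\epsilon)^s$ if $N\le(1-\epsilon)N_*$. It is at least $1-e^{-d^4}$ if $N\ge(1+\epsilon)N_*$ and $d$ is large.
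\end{theo}

To evaluate $N_*$, let $1-\sqrt\alpha<\rho<1$ and let $w\in(0,\sqrt\alpha)$ be the unique solution of
\begin{equation}\label{w}
\rho^2=\frac{\alpha(1+w)(1-w)^2}{\alpha+w^3}.
\end{equation}
Define
\begin{equation}\label{Phi}
\Phi(\alpha,\rho)=\frac12\log\frac{\alpha+w^3}{\alpha(1+w)}+\frac\alpha4\log\frac{\alpha}{w^2}
+\frac{(1-\alpha)^2}{4\alpha}\log\frac{1-w^2}{1-\alpha}+\frac{(\alpha+w)^2}{4\alpha(1+w)^2}-\frac14 .
\end{equation}
For $\alpha=1$ the third term is zero, \eqref{w} reads $\rho^2=(1-w)^2/(1-w+w^2)$, and $\Phi(1,\rho)=-\frac12\log(1-\rho^2)$.

\begin{prop}\label{val}
Let $(d,s,\rho)$ be supercritical.
\begin{enumerate}
\item[(i)] In case {\rm(a)}, $d^{-1}\log N_*\to\Phi(\alpha,\rho_0)>0$.
\item[(ii)] In case {\rm(b)}, $N_*=(1+o(1))\,d\,w^{-1/2}e^{-(1+w)/2}\,(1-\rho^2)^{-(d-2)/2}$.
\end{enumerate}
\end{prop}

\begin{cor}
The following hold with probability tending to one.
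\begin{enumerate}
\item If $s=n-1$, then under the assumptions of Theorem \ref{main},
\[
\gamma_{n-1,\rho}(X)=(1+o(1))\sqrt{\frac{\pi}{2w\,e^{1+w}}}\;\frac{\sqrt n}{p\,(1-\rho^2)^{(n-3)/2}} .
\]
\item Let $s\le n-1$, $s/n\to\alpha>(1-\rho)^2$ with $\rho$ fixed, and $n^{-1}\log p\to\beta<\infty$. Then $\gamma_{s,\rho}(X)=+\infty$ if $\beta<\Phi(\alpha,\rho)$, and $\gamma_{s,\rho}(X)=e^{-(\beta-\Phi(\alpha,\rho)+o(1))n}$ if $\beta>\Phi(\alpha,\rho)$.
\item The best square submatrix satisfies
\[
\max_{|I|=n}\smin^2(X_I)=(1+o(1))\cdot
\begin{cases}
1-e^{-2\beta}&\text{if } n^{-1}\log p\to\beta\in(0,\infty),\\
2(b-1)\log(n)/n&\text{if } \log p/\log n\to b\in(17,\infty).
\end{cases}
\]
\end{enumerate}
\end{cor}

\begin{proof}
Insert Proposition \ref{val} in Theorem \ref{main} to get (1) and the second half of (2). The rest follows from Theorem \ref{thr} with $d=n$. For (3), apply it with $\rho^2$ equal to $1\pm\epsilon$ times the stated value.
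\end{proof}

\begin{rem}\label{riesz}
When $s=d$, the basis in Theorem \ref{thr} can also be required to have largest singular value at most $3$ (see Appendix \ref{square}). Conversely, unit vectors with condition number at most $t$ have $\smin\ge1/t$. Hence for $t\ge4$ the number of uniform unit vectors needed to contain a basis with condition number at most $t$ is $\exp(\Theta(d/t^2))$. This should be compared with the exponent $d/t^4$ of \cite{DR}, which is valid for a wider class of distributions.
\end{rem}

The proof of Theorem \ref{thr} follows the second moment argument for cliques in random graphs \cite{BE}. The difficulty is that admissibility is a global condition, so overlapping sets interact through the whole spectrum. The key observation is that the probability of completing $k$ given vectors to an admissible family has a \emph{concave} power, as a function of their Gram matrix. The proof is not algorithmic, and we do not treat $\rho_0\le1-\sqrt\alpha$ outside case (b).

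\section{Proofs of Theorems \ref{main} and \ref{thr}}

We write $\lambda=\rho^2$, $q=1-\lambda$ and $P=P(d,s,\rho)$. All estimates are for large $d$.

\subsection{The columns close to a given hyperplane}

Let $d=n-1$, fix a unit vector $v$, and write
\[
X_i=z_iv+\sqrt{1-z_i^2}\;Y_i,\qquad z_i=\langle X_i,v\rangle .
\]
The $Y_i$ are independent and uniform on the unit sphere of $v^\perp\simeq\R^d$, and they are independent of the $z_i$. We shall extract the admissible set from $J_t=\{i:|z_i|\le t\}$. The density of $z_i$ is proportional to $(1-z^2)^{(n-3)/2}$, so $|J_t|$ is binomial with mean
\begin{equation}\label{mean}
\bE|J_t|=(1+o(1))\sqrt{2n/\pi}\;tp\qquad\text{for } t=o(n^{-1/2}).
\end{equation}
If $I\subset J_t$ and $|I|=s$, then $X_I^tX_I=DY_I^tY_ID+z_Iz_I^t$, where $D$ is diagonal with entries in $[\sqrt{1-t^2},1]$. Therefore
\begin{equation}\label{compare}
(1-t^2)\,\smin^2(Y_I)\le\smin^2(X_I)\le\smin^2(Y_I)+st^2 .
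\end{equation}

\subsection{The law of the Gram matrix}

Let $\cE_k$ be the set of positive definite $k\times k$ matrices with unit diagonal, a convex subset of $\R^{\binom k2}$. For $k\le d$, the Gram matrix of $k$ independent uniform unit vectors of $\R^d$ has density
\begin{equation}\label{dens}
g_k(G)=\kappa_k\det(G)^{(d-k-1)/2},\qquad G\in\cE_k ,
\end{equation}
where $\kappa_k$ is a constant \cite[Theorem 5.1.3]{Mu}. Put $a=(d-s-1)/2\ge-1/2$.

The homothety $G\mapsto\lambda\Id+qG$ maps $\cE_k$ onto $\Omega_k=\{G\in\cE_k:G\succ\lambda\Id\}$. Hansen \cite{Ha} used it to find the law of the smallest eigenvalue under the uniform measure on $\cE_k$. We shall also use the inequality
\begin{equation}\label{det}
\det S\le\det\big((1-r)\Id+rS\big)\le1\qquad(0\le r\le1),
\end{equation}
valid for positive definite $S$ with diagonal entries at most $1$. It follows from Hadamard's inequality and the concavity of $\log\det$.

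\begin{lemm}\label{cont}
Suppose that $1/d\le\rho^2\le\rho'^2$, that $\rho$ stays away from $1$, and that $\rho'^2-\rho^2=o(1/d)$. Then $N_*(d,s,\rho')/N_*(d,s,\rho)\to1$.
\end{lemm}

\begin{proof}
Let $r=(1-\rho'^2)/q=1-o(1/d)$. The map $G\mapsto(1-r)\Id+rG$ sends $\Omega_s$ onto the corresponding set for $\rho'$. On $\Omega_s$ it multiplies the determinant by a factor between $1$ and $(1+(1-r)/\lambda)^s$. Since $a\ge-1/2$,
\[
1\ge P(d,s,\rho')/P\ge r^{\binom s2}\big(1+(1-r)/\lambda\big)^{-s/2}=e^{-o(s)} .\qedhere
\]
\end{proof}

\subsection{Extracting a well conditioned submatrix}

In this subsection we prove Theorem \ref{thr}. Let $Y_1,Y_2,\dots$ be independent uniform unit vectors of $\R^d$. The expected number of admissible $s$-sets among the first $N$ is $\binom NsP\le(N/N_*)^s$. This gives the first assertion. Assume now that $N\ge(1+\epsilon)N_*$.

\medskip
{\bf Step 1: Discarding the families that are too easy to complete.} Let $A$ be the set of admissible $s$-tuples, which we identify with the event $\{(Y_1,\dots,Y_s)\in A\}$.

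\begin{lemm}\label{spread}
Let $(d,s,\rho)$ be supercritical. There is a permutation invariant set $A'\subset A$ with $\bP(A')\ge P/2$ such that, for $1\le k\le s-1$ and $j=s-k$, almost surely
\[
\bP(A'\mid Y_1,\dots,Y_k)\le P^{j/s}\,d^{-7\min(j,k)} .
\]
When $s=d$, any permutation invariant $A'\subset A$ with $\bP(A')\ge P/2$ will do.
\end{lemm}

\begin{proof}
See Appendix \ref{appA}.
\end{proof}

Taking expectations in the case $k=1$ gives $P^{-1/s}\ge d^7/2$, and so
\begin{equation}\label{large}
N_*\ge d^7/2 .
\end{equation}

{\bf Step 2: Janson's inequality.} Let $F(m)$ be the probability that no $s$-subset of $Y_1,\dots,Y_m$ belongs to $A'$. For $L>N$, form $R\subset\{1,\dots,L\}$ by keeping each index independently with probability $N/L$. Let $T$ count the $s$-sets $I\subset R$ with $Y_I\in A'$. Since $F$ is nonincreasing and $N$ is a median of $|R|$,
\[
\bP(T=0)=\bE F(|R|)\ge F(N)/2 .
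\]
Conditionally on the $Y_i$, Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability of $T=0$ by $\exp(-\mu_L^2/(2\Delta_L))$. Here
\[
\mu_L=\sum_I1_{A'}(Y_I)\Big(\frac NL\Big)^s,\qquad
\Delta_L=\sum_{I\cap I'\ne\emptyset}1_{A'}(Y_I)1_{A'}(Y_{I'})\Big(\frac NL\Big)^{|I\cup I'|},
\]
and the second sum runs over ordered pairs, including $I=I'$. Let $L\to\infty$. By the law of large numbers for $U$-statistics, $\mu_L$ and $\Delta_L$ converge almost surely to
\[
\mu=\frac{N^s}{s!}\bP(A'),\qquad
\Delta=\sum_{k=1}^s\frac{N^{2s-k}}{k!\,j!^2}\,\bE\big[\bP(A'\mid Y_1,\dots,Y_k)^2\big],
\]
where $j=s-k$. Hence $F(N)\le2\exp(-\mu^2/(2\Delta))$.

\medskip
{\bf Step 3: Summing over the overlaps.} The bound of Lemma \ref{spread} is trivially true for $k=s$ as well. Use it on one of the two factors in the square, together with $N^sP\ge(1+\epsilon)^ss!$. This gives
\[
\frac\Delta{\mu^2}\le2\sum_{k=1}^s\binom sk\frac{s!}{j!}\,\frac{d^{-7\min(j,k)}}{N^kP^{k/s}}
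\le2\sum_{k=1}^s(1+\epsilon)^{-k}\binom sk\frac{s!^{j/s}}{j!}\,d^{-7\min(j,k)} .
\]
Both $\binom sk$ and $s!^{j/s}/j!$ are at most $s^{\min(j,k)}$. Thus
\[
\frac\Delta{\mu^2}\le2(1+\epsilon)^{-s}+4\sum_{i\ge1}d^{-5i}\le5d^{-5},
\]
and $F(N)\le2e^{-d^5/10}\le e^{-d^4}$. This proves Theorem \ref{thr}.\qed

\subsection{Two-sided bounds for a fixed direction}

We return to Theorem \ref{main}, with $d=n-1$. Fix $\epsilon\in(0,1/4)$ and put $t_*=\sqrt{\pi/(2n)}\,N_*/p$. The assumption on $p$ and \eqref{large} give $1/p\le t_*\le2n^{-3/2}$.

First let $t=(1-\epsilon)t_*$. If $\gamma_{s,\rho}(X;v)\le t$, then by \eqref{compare} some $s$-set $I\subset J_t$ has $\smin^2(Y_I)\ge\lambda-st^2$. As $st^2=O(n^{-2})$, Lemma \ref{cont} and \eqref{mean} bound the expected number of such sets by
\[
\bigg(\frac{\bE|J_t|}{N_*(d,s,\sqrt{\lambda-st^2})}\bigg)^s=(1-\epsilon+o(1))^s .
\]
So $\gamma_{s,\rho}(X)\ge\gamma_{s,\rho}(X;v)>(1-\epsilon)t_*$ with probability tending to one.

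Next let $t=(1+4\epsilon)t_*$ and $\rho'=\rho/\sqrt{1-t^2}$. The sequence $(d,s,\rho')$ is supercritical. By \eqref{mean}, \eqref{large}, Chernoff's bound and Lemma \ref{cont},
\[
|J_t|\ge(1+2\epsilon)N_*\ge(1+\epsilon)N_*(d,s,\rho')
\]
except with probability $e^{-d^4}$. Condition on the $z_i$ and apply Theorem \ref{thr} to $(Y_i)_{i\in J_t}$. It gives an $s$-set $I\subset J_t$ with $\smin(Y_I)\ge\rho'$, and this set is admissible for $X$ by \eqref{compare}. Hence
\begin{equation}\label{fixed}
\bP\big(\gamma_{s,\rho}(X;v)>(1+4\epsilon)t_*\big)\le2e^{-d^4}.
\end{equation}

\subsection{From one direction to all directions}

The unit sphere has an $\epsilon t_*$-net with at most $(3p/\epsilon)^n\le e^{2n^3}$ points. By \eqref{fixed}, with probability tending to one, $\gamma_{s,\rho}(X;v)\le(1+4\epsilon)t_*$ at every point of this net. The columns have unit norm and $\mathcal S_{s,\rho}(X)$ does not depend on $v$, so $v\mapsto\gamma_{s,\rho}(X;v)$ is then $1$-Lipschitz. It follows that $\gamma_{s,\rho}(X)\le(1+5\epsilon)t_*$. As $\epsilon$ is arbitrary, Theorem \ref{main} is proved.\qed

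\appendix

\section{Proof of Lemma \ref{spread}}\label{appA}

Let $1\le k\le s-1$ and $j=s-k$. Write the Gram matrix of $Y_1,\dots,Y_s$ as
\[
G=\begin{pmatrix}G_k&G_k^{1/2}Z\\Z^tG_k^{1/2}&C\end{pmatrix},\qquad Z\in\R^{k\times j},\quad C\in\cE_j .
\]
We have $\det G=\det G_k\det(C-Z^tZ)$, and the Jacobian of this change of variables is $\det(G_k)^{j/2}$. By \eqref{dens}, the pair $(Z,C)$ is independent of $G_k$ and has density $\kappa\det(C-Z^tZ)^a$ on $\{C\succ Z^tZ\}$, for a constant $\kappa$.

By rotation invariance, $\bP(A\mid Y_1,\dots,Y_k)$ is a function $\phi_k(G_k)$. We may take it to be zero outside $\Omega_k$. For $G_k\in\Omega_k$, put $Q=\Id-\lambda G_k^{-1}$, so that $0\prec Q\prec\Id$. Taking the Schur complement in $G-\lambda\Id$ gives
\begin{equation}\label{phi}
\phi_k(G_k)=\kappa\int_{C-\lambda\Id\,\succ\,Z^tQ^{-1}Z}\det(C-Z^tZ)^a\,dZ\,dC .
\end{equation}
Passing to subsequences, we may assume that either $s\le d-1$ and (a) holds, or $s=d$ and (b) holds.

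\subsection{The case $s\le d-1$}

Here $a\ge0$. Let $H=-\log P$. By Proposition \ref{val}(i), whose proof does not use the present lemma, $H/s\ge c_0d$ for a constant $c_0>0$. Let $\nu=\bP(\,\cdot\mid A)$. Under $\nu$, the law of $(Y_1,\dots,Y_k)$ has density $f_k=\phi_k/P$ with respect to its law under $\bP$.

\medskip
{\bf Step 1: Concavity.} We claim that, with $M=jd$, the function $\psi=\phi_k^{1/M}$ is concave on $\Omega_k$. The domain of integration in \eqref{phi} is given by
\[
\begin{pmatrix}\Id-\lambda G_k^{-1}&Z\\Z^t&C-\lambda\Id\end{pmatrix}\succ0 .
\]
Matrix inversion is operator convex, so this condition defines a convex set of triples $(G_k,Z,C)$. On this set $\det(C-Z^tZ)^{1/j}$ is concave, because $C-Z^tZ$ is matrix concave and $\det^{1/j}$ is concave and increasing.

We use the following consequence of the Borell--Brascamp--Lieb inequality \cite{BL}. If $h\ge0$ is concave on a convex subset of $\R^l\times\R^m$ and $r\ge0$, then $x\mapsto(\int h(x,y)^r\,dy)^{1/(r+m)}$ is concave where it is positive. In \eqref{phi},
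\[
r+m=aj+jk+\tbinom j2=j(d+k-2)/2\le M .
\]
Raising a positive concave function to a power in $(0,1]$ preserves concavity, and the claim follows.

\medskip
{\bf Step 2: Small overlaps.} The function $\psi$ is invariant under conjugation by diagonal sign matrices. The average of these conjugates of any $G_k$ is $\Id$, so $\psi$ is largest at $\Id$.

For $\eta\in(0,1)$ and $S\in\cE_k$, let $S_\eta=(1-\eta)\Id+\eta(\lambda\Id+qS)\in\Omega_k$. Concavity gives $\psi(S_\eta)\ge(1-\eta)\psi(\Id)$, and \eqref{det} gives $g_k(S_\eta)\ge g_k(S)$. Therefore
\[
P=\int_{\Omega_k}\psi^Mg_k\ge(\eta q)^{\binom k2}\int_{\cE_k}\psi(S_\eta)^Mg_k(S_\eta)\,dS
\ge(\eta q)^{\binom k2}(1-\eta)^M\max\phi_k .
\]
Taking $\eta=k^2/(2d^2)$ and using $M\le d^2$, we get
\[
\log f_k\le k^2\log\frac{4d}{k\sqrt q}.
\]
Choose a constant $\delta\in(0,\alpha/2)$ so small that the right side is at most $c_0dk/2$ for all $k\le k_0=\lfloor\delta d\rfloor$. Then
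\begin{equation}\label{small}
\log f_k\le kH/s-c_0dk/2\qquad(1\le k\le k_0).
\end{equation}

{\bf Step 3: The mean of $\log f_k$.} Let $H_k=\bE_\nu\log f_k$, with $H_0=0$ and $H_s=H$. The sequence $H_k$ is convex, by the argument behind Han's inequality. Indeed, by the chain rule and exchangeability, $H_{k+1}-H_k$ is the mean relative entropy, with respect to the uniform measure, of the $\nu$-law of $Y_s$ given $Y_1,\dots,Y_k$. By convexity of relative entropy, this is nondecreasing in $k$.

The convex sequence $H_k-kH/s$ vanishes at $s$, and at $k_0$ it is at most $-c_0dk_0/2$ by \eqref{small}. With $c_1=c_0\delta/8$, we obtain
\begin{equation}\label{ent}
H_k\le kH/s-2c_1dj\qquad(k_0\le k\le s).
\end{equation}

{\bf Step 4: The fluctuations of $\log f_k$.} We adapt the proof of concentration of information for log-concave measures \cite{BM,FMW}. It relies on a lemma of Borell \cite{Bo}: if $U\ge0$ is log-concave and integrable on $(0,\infty)$, then $\tau\mapsto\Gamma(\tau)^{-1}\int_0^\infty t^{\tau-1}U(t)\,dt$ is log-concave on $(0,\infty)$.

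Since $g_k$ is log-concave and $\psi$ is concave, $U(t)=\int_{\{\psi>t\}}g_k$ is log-concave by Pr\'ekopa's theorem. Put
\[
\ell(\tau)=\log\int_{\Omega_k}\psi^\tau g_k=\log\Big(\tau\int_0^\infty t^{\tau-1}U(t)\,dt\Big).
\]
Borell's lemma gives $\ell''(\tau)\le(\log\Gamma)''(\tau+1)\le1/\tau$. Under $\nu$, the matrix $G_k$ has density $\psi^Mg_k/P$, and $\log f_k=M\log\psi+H$. Hence, for $u\ge0$,
\[
\log\bE_\nu e^{u(\log f_k-H_k)}=\ell(M+uM)-\ell(M)-uM\ell'(M)\le u^2M/2 .
\]
By Markov's inequality and \eqref{ent}, for $k_0<k<s$,
\begin{equation}\label{tail}
\nu\big(\log f_k>kH/s-c_1dj\big)\le\exp\big(-(c_1dj)^2/(2M)\big)=e^{-c_1^2dj/2}.
\end{equation}

Let $A'$ consist of the tuples in $A$ for which every subtuple of every size $k\in(k_0,s)$ satisfies $\log f_k\le kH/s-c_1dj$. There are at most $s^j$ subtuples of size $k$, so \eqref{tail} gives $\nu(A')\to1$. For $k>k_0$, the definition of $A'$ yields
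\[
\bP(A'\mid Y_1,\dots,Y_k)\le Pe^{kH/s-c_1dj}=P^{j/s}e^{-c_1dj}.
\]
For $k\le k_0$, \eqref{small} yields the bound $P^{j/s}e^{-c_0dk/2}$. Both bounds are stronger than required.

\subsection{The case $s=d$}

Now $a=-1/2$ and Step 1 does not apply, but $\phi_k$ can be estimated directly. The product formula for the Gram determinant gives
\[
\bE\det(G_k)^{1/2}\ge\bE\det G_k=\prod_{i=0}^{k-1}(1-i/d)\ge e^{-k}\qquad(k\le d).
\]
The homothety and \eqref{det} then give
\begin{equation}\label{Psq}
P=q^{\binom s2}\,\bE\bigg[\Big(\frac{\det G}{\det(\lambda\Id+qG)}\Big)^{1/2}\bigg],
\qquad e^{-s}q^{\binom s2}\le P\le q^{\binom s2}.
\end{equation}
Replacing $Z$ by $Q^{1/2}Z$ in \eqref{phi}, we get
\begin{equation}\label{phi2}
\phi_k(G_k)=\kappa\det(Q)^{j/2}\int_{C-\lambda\Id\,\succ\,Z^tZ}\det(C-Z^tQZ)^{-1/2}\,dZ\,dC .
\end{equation}
The function $x\mapsto\log(1-\lambda/x)$ is concave on $(\lambda,\infty)$ and $\tr G_k=k$, so $\det Q\le q^k$.

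We derive two bounds. For the first, substitute $C=\lambda\Id+qC'$ and $Z=\sqrt q\,Z'$. The domain becomes $\{C'\succ Z'^tZ'\}$. Moreover $C-Z^tQZ\succeq\lambda\Id+q(C'-Z'^tZ')$, and by \eqref{det} the determinant of the right side is at least $\det(C'-Z'^tZ')$. The integral in \eqref{phi2} is thus at most $\kappa^{-1}q^{\binom j2+jk/2}$. With \eqref{Psq},
\begin{equation}\label{b1}
\phi_k\le q^{\binom j2+jk}\le P^{j/s}\,e^j\,q^{jk/2}.
\end{equation}

For the second bound, note that $0\preceq ZC^{-1}Z^t\preceq\Id$ on the domain of \eqref{phi2}. Hence
\[
\frac{\det(C-Z^tQZ)}{\det C}=\det\big(\Id-Q^{1/2}ZC^{-1}Z^tQ^{1/2}\big)
\]
lies between $\det(\Id-Q)=\lambda^k/\det G_k\ge\lambda^k$ and $1$. So there is a number $\kappa'$, not depending on $G_k$, such that on $\Omega_k$
\[
\kappa'\det(Q)^{j/2}\le\phi_k\le\rho^{-k}\kappa'\det(Q)^{j/2}\le\rho^{-k}\kappa'q^{jk/2}.
\]
Integrate the left inequality against $g_k=\kappa_k\det^{(j-1)/2}$, use $\det G_k\le1$, and apply the homothety:
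\[
P\ge\kappa'\kappa_k\int_{\Omega_k}\det(G_k-\lambda\Id)^{j/2}\,dG_k
=\kappa'q^{\binom k2+jk/2}\,\bE\det(G_k)^{1/2}\ge\kappa'q^{\binom k2+jk/2}e^{-k}.
\]
Eliminating $\kappa'$ and using \eqref{Psq}, we find
\begin{equation}\label{b2}
\phi_k\le(e/\rho)^kq^{-\binom k2}P\le P^{j/s}\,(e/\rho)^k\,q^{jk/2}.
\end{equation}

Use \eqref{b1} if $j\le k$ and \eqref{b2} otherwise. Since $\max(j,k)\ge d/2$, this gives
\[
\phi_k\le P^{j/s}\big((e/\rho)\,q^{d/4}\big)^{\min(j,k)}.
\]
By (b), $e/\rho\le d$ and $q^{d/4}\le d^{-8}$. As $\bP(A'\mid Y_1,\dots,Y_k)\le\phi_k$ for every $A'\subset A$, the lemma follows.\qed

\section{Proof of Proposition \ref{val}}

\subsection{The exponent}

We compare $G$ with a Wishart matrix. The large deviations of the smallest Wishart eigenvalue were computed by the Coulomb gas method in \cite{KP}; see also \cite{CLZ} for fixed trace. In our problem the unit diagonal acts as a constraint on the trace. Since $P$ is monotone in $\rho$ and $\Phi$ is continuous, we may assume that $\rho$ is fixed.

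\medskip
{\bf Step 1: The equilibrium measure.} Let $c=1/\alpha$. For $w\in(0,\sqrt\alpha)$ put
\[
m=\frac{1+w}{1+cw^3},\qquad\lambda=m(1-w)^2,\qquad b=m(1+w)^2,
\]
\[
h=\frac{1+cw}{1+w},\qquad\theta=\frac h{mw},\qquad B=\frac{(c-1)(1-w)}{1+w}.
\]
The formula for $\lambda$ is \eqref{w}. Since
\[
\frac{d\log\lambda}{dw}=-\frac{1+3w}{1-w^2}-\frac{3cw^2}{1+cw^3}<0,
\]
$\lambda$ decreases from $1$ to $(1-\sqrt\alpha)^2$. Direct computation also gives
\[
\theta-c=\frac{(1-cw^2)^2}{w(1+w)^2}>0,\qquad\theta\lambda-B=\frac{(1-w)(1-cw^2)}{w(1+w)}>0 .
\]
So $\frac1{2\pi}(\theta-B/x)\sqrt{(b-x)/(x-\lambda)}$ is the density of a positive measure $\mu_w$ on $[\lambda,b]$. In the variable $u\in[0,\pi]$ given by $x=m(1+w^2+2w\cos u)$, this measure is
\[
\frac1\pi\Big(1-h\cos u-(c-1)\sum_{k\ge1}(-w)^k\cos ku\Big)du .
\]
It has mass $1$, and its mean is $m(1+cw^2-hw)=1$.

Let $V(x)=\theta x-(c-1)\log x$. We use the expansions
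\begin{equation}\label{cheb}
\log|x-x'|=\log(mw)-2\sum_{k\ge1}\frac{\cos ku\cos ku'}k,\qquad
\log x=\log m-2\sum_{k\ge1}\frac{(-w)^k}k\cos ku .
\end{equation}
They show that $V(x)-2\int\log|x-y|\,d\mu_w(y)$ is constant on $[\lambda,b]$. The Stieltjes transform of $\mu_w$ is
\[
\tfrac12\Big(V'(z)-(\theta-B/z)\sqrt{(z-b)/(z-\lambda)}\Big),
\]
because this function has no pole at $0$, vanishes at infinity and has the right jump across $[\lambda,b]$. Hence $V(x)-2\int\log|x-y|\,d\mu_w(y)$ increases for $x>b$. These are the Euler--Lagrange conditions for $\mu_w$ to minimize
\[
\int V\,d\mu-\iint\log|x-y|\,d\mu(x)\,d\mu(y)
\]
among probability measures on $[\lambda,\infty)$. By \eqref{cheb}, the minimum equals $\theta+\cI(w)$, where
\[
\cI(w)=-c\log m-\log w+\frac{(c-1)^2}2\log(1-w^2)+\frac{h^2}2 .
\]
Let $\cI_0$ be the limit of $\cI(w)$ as $w\to\sqrt\alpha$. Then \eqref{Phi} says that $\Phi=\frac\alpha2(\cI(w)-\cI_0)$. Differentiation gives $\cI'(w)=(\theta-c)\,d\log\lambda/dw<0$, so $\Phi>0$.

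For $\Sigma=[\lambda,b]$ or $\Sigma=[\lambda,\infty)$, let
\[
\mathcal Z_w(\Sigma)=\int_{\Sigma^s}\prod_{i<l}|x_i-x_l|\;e^{-\frac s2\sum_iV(x_i)}\,dx .
\]
We apply the standard limit theorem for log-gases with a continuous confining potential on a closed interval (see \cite[Section 2.6]{AGZ} and \cite{BG}). It states that $2s^{-2}\log\mathcal Z_w(\Sigma)$ tends to minus the minimal energy, here $-\theta-\cI(w)$, and that the empirical measure of the gas tends in probability to the minimizer, here $\mu_w$.

\medskip
{\bf Step 2: Comparison with a Wishart matrix.} Let $W=\Xi^t\Xi/d$, where $\Xi$ is a $d\times s$ standard Gaussian matrix. Then $W=D^{1/2}GD^{1/2}$, where the diagonal part $D$ of $W$ is independent of $G$, and $G$ has density $g_s$. The eigenvalues of $W$ have density $\mathcal Z_0^{-1}\prod_{i<l}|x_i-x_l|\prod_ix_i^ae^{-dx_i/2}$. Selberg's and Stirling's formulas give
\[
\mathcal Z_0=\Big(\frac2d\Big)^{sd/2}\prod_{i=1}^s\frac{\Gamma(1+i/2)\,\Gamma((d-i+1)/2)}{\Gamma(3/2)},
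\qquad\frac2{s^2}\log\mathcal Z_0\to-c-\cI_0 .
\]
On the set where all $x_i\ge\lambda$ and $\sum x_i=O(s)$, we have
\begin{equation}\label{tilt}
\prod_ix_i^ae^{-dx_i/2}=\exp\Big(-\frac s2\sum_iV(x_i)+\frac s2(\theta-c)\sum_ix_i+o(s^2)\Big).
\end{equation}

Fix $\eta>0$. All entries of $D$ lie in $[1,1+\eta]$ with probability at least $3^{-s}$. By independence and \eqref{tilt},
\[
3^{-s}P\le\bP\big(W\succeq\lambda\Id,\ \tr W\le(1+\eta)s\big)
\le e^{(\theta-c)(1+\eta)s^2/2+o(s^2)}\,\frac{\mathcal Z_w([\lambda,\infty))}{\mathcal Z_0}.
\]
Letting $\eta\to0$ gives $\limsup2s^{-2}\log P\le\cI_0-\cI(w)$.

For the reverse bound, take $w'<w$, denote its parameters by primes, and let $0<\eta<\lambda'/\lambda-1$. Let $W'$ have Haar distributed eigenvectors and independent eigenvalues drawn from the gas with partition function $\mathcal Z_{w'}([\lambda',b'])$. Then $s^{-1}\tr W'\to1$ in probability and $\|W'\|\le b'$. By concentration on the sphere, all diagonal entries of $W'$ lie in $[1-\eta,1+\eta]$ with probability at least $1/2$. On this event, normalizing $W'$ to unit diagonal gives a matrix with smallest eigenvalue at least $\lambda'/(1+\eta)>\lambda$. Changing measure with \eqref{tilt}, we get
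\[
P\ge\frac12\,e^{(\theta'-c)(1-\eta)s^2/2+o(s^2)}\,\frac{\mathcal Z_{w'}([\lambda',b'])}{\mathcal Z_0}.
\]
Let $\eta\to0$ and then $w'\to w$. We conclude that $2s^{-2}\log P\to\cI_0-\cI(w)$, which is (i).

\subsection{The square case}\label{square}

Let $s=d$. Let $\bE_0$ refer to the uniform probability $\bP_0$ on $\cE_d$. By \eqref{dens}, this is the law of the Gram matrix of $d$ independent uniform unit vectors of $\R^{d+1}$. With $\Lambda=\log\det(\lambda\Id+qG)$, formula \eqref{Psq} becomes
\[
Pq^{-\binom d2}=\bE\big[\det(G)^{1/2}\big]\;\bE_0\big[e^{-\Lambda/2}\big].
\]
The first factor is $\prod_{i=1}^d(\bE\chi_i/\bE\chi_d)=e^{-d/2+o(d)}$, where $\chi_i$ is the norm of a standard Gaussian vector of $\R^i$.

For the second factor, note that $\sigma\mapsto\log(\lambda+q\sigma^2)$ is $\lambda^{-1/2}$-Lipschitz. So $\Lambda$ is a $\sqrt{d/\lambda}$-Lipschitz function of the $d$ unit vectors, for the Hilbert--Schmidt norm. Concentration on products of spheres \cite{Le} gives
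\begin{equation}\label{conc}
1\le\bE_0e^{\tau(\Lambda-\bE_0\Lambda)}\le e^{\tau^2/\lambda}\qquad(\tau\in\R).
\end{equation}

Suppose first that $\lambda$ is fixed. Under $\bP_0$, the spectral measure of $G$ has mean $1$ and converges to the Marchenko--Pastur law \cite{Ji}. This law is $\pi^{-1}(1-\cos u)\,du$ in the variable $x=2+2\cos u$. For $\alpha=1$ we have $mw=q$, and so $\lambda+qx=m(1+w^2+2w\cos u)$. By \eqref{cheb}, $d^{-1}\bE_0\Lambda\to\log(q/w)-w$. Hence
\begin{equation}\label{lim}
\frac1d\log\Big(Pq^{-\binom d2}\Big)\to-\frac12\Big(1-w+\log\frac qw\Big).
\end{equation}
By \eqref{Psq} and \eqref{det}, the left side is nonpositive and nonincreasing in $\lambda$. The right side is continuous in $\lambda$ and tends to $0$ as $\lambda\to0$. So \eqref{lim} holds uniformly for $\lambda$ bounded away from $1$. Together with $d!^{1/d}\sim d/e$, this proves (ii).\qed

\medskip
Finally we justify Remark \ref{riesz}. Conditionally on $A$, the Gram matrix is $\lambda\Id+qG'$, where $G'$ has density $e^{-\Lambda/2}/\bE_0e^{-\Lambda/2}$ with respect to $\bP_0$. By \eqref{conc} and (b), the second moment of this density is at most $e^{1/\lambda}=e^{o(d)}$. The usual bounds on the norm and the column norms of a Gaussian matrix give $\bP_0(\|G'\|>9)\le e^{-c_2d}$ for a constant $c_2>0$. By the Cauchy--Schwarz inequality, $\bP(\|G\|>9\mid A)\to0$. We may therefore take $A'=A\cap\{\|G\|\le9\}$ in Lemma \ref{spread}, and the proof of Theorem \ref{thr} produces a basis in $A'$.

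\end{document}
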